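# A Short Proof of the Supervisor Existence Theorem for the Small Language Under Cyber Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sensors and actuators of a supervised discrete event system are attacked, the strings that remain enabled in all situations form the small language. Wang, Shu, and Lin proved that a nonempty closed sublanguage of the plant language is the small language of some supervisor if and only if it is CA-S-controllable and CA-S-observable, and that a state-estimate-based supervisor then achieves it. We give a short, self-contained proof of this theorem. Like the original proof, it takes the attack languages to be nonempty. For each event, the proof compares two sets of observations: those at which the specification requires the event and those at which the supervisor guarantees it. The same comparison gives the infimal CA-S-controllable and CA-S-observable superlanguage of any required plant sublanguage in which no attackable controllable event occurs.

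**Index Terms.** Discrete event systems, supervisory control, cyber attacks, small language.

## I. Introduction

A supervisor that communicates with its plant over a network may receive false observations, and its commands may be changed before they arrive. The behavior of the closed loop then depends on the attacker. It is natural to ask which behaviors a supervisor can keep available whatever the attacker does.

Without attacks, the closed languages that a supervisor can achieve in a discrete event system (DES) are characterized by controllability [1] and observability [2], [3]. Several extensions deal with corrupted observations. In [4], supervisors are synthesized against bounded alterations of sensor readings. In [5], observability is modified to account for several possible adversaries.

Joint sensor-actuator attacks are studied in [6] with the model now called ALTER. That paper characterizes the achievable *large languages*, which bound the closed-loop behavior from above. Wang, Shu, and Lin [7] treat the lower bound, called the *small language*. Their main result [7, Theorem 2] characterizes the achievable small languages by CA-S-controllability and CA-S-observability. More recently, [8] quotes this result and determines when one supervisor can make both bounds equal to the specification, and [9] gives a test for the observability condition of [6].

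The only earlier proof of the small-language theorem known to us is the one in [7]. Its sufficiency part uses an auxiliary lemma and an induction whose step is a chain of eight equivalences. Its necessity part consists of two arguments by contradiction. The first appeals to non-networked control, and the second splits into two cases according to the decisions of the supervisor.

In this paper, both parts are read off from one comparison. For each event, the set of observations at which it is guaranteed must satisfy two constraints. It must contain the observations at which the specification requires the event. It must also miss at least one observation of each string from which the event leaves the specification. The first constraint is a lower bound, and the second is inherited by subsets, so it suffices to test the second at the lower bound. This test is exactly CA-S-observability. CA-S-controllability accounts for the events whose sets the supervisor cannot choose.

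The theorem, its two conditions, and the supervisor are due to [7]; our contribution is the proof. The idea of enabling an event just when some string consistent with the observation needs it is classical [2], [10]. Extremal supervisors for the large language appear in [6], [9]. The formula in Section V is a counterpart, under attacks, of the description of the infimal observable superlanguage by Rudie and Wonham [11]. No result of these papers is assumed in our proofs.

Section II describes the model, and Section III states the problem. Section IV proves the theorem. Section V derives the infimal superlanguage, and Section VI concludes.

## II. Discrete Event Systems under Cyber Attacks

We use the model of [6], [7].

### A. Discrete Event Systems

The plant is a finite deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ with partial transition function $\delta$. Marked states play no role here. The language $L(G)$ consists of the strings $s\in\Sigma^*$ for which $\delta(q_0,s)$ is defined. A language is *closed* if it contains all prefixes of its strings. In particular, a nonempty closed language contains the empty string $\varepsilon$.

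Let $\Sigma_c$ and $\Sigma_o$ be the sets of controllable and observable events, and let $\Sigma_{uc}=\Sigma-\Sigma_c$. The projection $P:\Sigma^*\to\Sigma_o^*$ erases the events outside $\Sigma_o$.

### B. Cyber Attacks in Observation Channel

Each transition $tr$ labeled by an event in a given set $\Sigma_o^a\subseteq\Sigma_o$ has a nonempty attack language $\pi(tr)\subseteq\Sigma_o^*$. The attacker may report any string of $\pi(tr)$ in place of the event. Thus the possible observations of $s=\sigma_1\cdots\sigma_n\in L(G)$ form the set
$$
\Phi^\pi(s)=P(L_1\cdots L_n),
$$
where $L_k$ is the attack language of the $k$th transition of $s$ if $\sigma_k\in\Sigma_o^a$, and $L_k=\{\sigma_k\}$ otherwise. We write
$$
T=\bigcup_{s\in L(G)}\Phi^\pi(s)
$$
for the set of all observations.

The only property of $\Phi^\pi$ that we use is $\Phi^\pi(s)\neq\emptyset$. It is implicit in [7], and the theorem fails without it (Remark 1). Deletion attacks are allowed, since they correspond to $\varepsilon\in\pi(tr)$.

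### C. Cyber Attacks in Control Channel

A supervisor is a map $\mathcal S:T\to2^\Sigma$. The attacker may add or remove events of a given set $\Sigma_c^a\subseteq\Sigma_c$, so the command that reaches the plant is a member of
$$
\mathcal S^a(t)=\{(\mathcal S(t)-\gamma')\cup\gamma'':\ \gamma',\gamma''\subseteq\Sigma_c^a\}.
$$
One may also require $\Sigma_{uc}\subseteq\mathcal S(t)$. This makes no difference below, because adding $\Sigma_{uc}$ to every command does not change the small language.

## III. Problem Statement

The *small language* $L_r(\mathcal S^a/G)$ is the closed language generated from $\varepsilon$ by the following rule. For $s\in L_r(\mathcal S^a/G)$ and $\sigma\in\Sigma$,
$$
\begin{aligned}
s\sigma\in L_r(\mathcal S^a/G)\iff{}& s\sigma\in L(G)\ \wedge\ \big(\sigma\in\Sigma_{uc}\\
&\vee\ (\forall t\in\Phi^\pi(s))(\forall\gamma\in\mathcal S^a(t))\ \sigma\in\gamma\big).
\end{aligned}
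\tag{1}
$$

**Problem (SCPDES-RL-CA [7]).** Given a nonempty closed language $K\subseteq L(G)$, find a supervisor $\mathcal S$ with $L_r(\mathcal S^a/G)=K$.

In [7], $K$ is generated by a sub-automaton $H=(Q_H,\Sigma,\delta_H,q_0)$ of $G$. We need $H$ only to express the solution through state estimates.

## IV. Problem Solutions

Fix a nonempty closed language $K\subseteq L(G)$. The two conditions of [7] are as follows.

**Definition 1.** $K$ is *CA-S-controllable* if
$$
K\Sigma_{uc}\cap L(G)\subseteq K\quad\text{and}\quad K\subseteq(\Sigma-\Sigma_c^a)^*.
$$

**Definition 2.** $K$ is *CA-S-observable* if, for all $s\in K$ and $\sigma\in\Sigma$ with $s\sigma\in L(G)$,
$$
\big[(\forall t\in\Phi^\pi(s))(\exists s'\in K)\ t\in\Phi^\pi(s')\wedge s'\sigma\in K\big]\ \Rightarrow\ s\sigma\in K.
$$

Call $(s,\sigma)$ an *exit* if $s\in K$ and $s\sigma\in L(G)-K$. Let
$$
R_\sigma=\bigcup_{s:\ s\sigma\in K}\Phi^\pi(s)
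$$
be the set of observations at which $K$ *requires* $\sigma$. Since $K$ is closed and every $\Phi^\pi(s)$ is nonempty, $R_\sigma$ is empty exactly when $\sigma$ occurs in no string of $K$. The bracket in Definition 2 says that $\Phi^\pi(s)\subseteq R_\sigma$. Hence Definition 1 is the conjunction of (C1) and (C2) below, and Definition 2 is (O).

- **(C1)** $\sigma\in\Sigma_c$ for every exit $(s,\sigma)$.
- **(C2)** $R_\sigma=\emptyset$ for every $\sigma\in\Sigma_c^a$.
- **(O)** $\Phi^\pi(s)\not\subseteq R_\sigma$ for every exit $(s,\sigma)$.

Given a supervisor $\mathcal S$, let $E_\sigma$ be the set of observations $t$ at which $\sigma$ is *guaranteed*, meaning that $\sigma$ is uncontrollable or belongs to every member of $\mathcal S^a(t)$. The smallest member of $\mathcal S^a(t)$ is $\mathcal S(t)-\Sigma_c^a$, a fact also used in [7]. Therefore
$$
E_\sigma=\begin{cases}
T&\text{if }\sigma\in\Sigma_{uc},\\
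\emptyset&\text{if }\sigma\in\Sigma_c^a,\\
\{t\in T:\sigma\in\mathcal S(t)\}&\text{otherwise.}
\end{cases}
\tag{2}
$$
The disjunction in (1) says that $\Phi^\pi(s)\subseteq E_\sigma$. Applying (1) one event at a time gives
$$
L_r(\mathcal S^a/G)=\{w\in L(G):\ \Phi^\pi(s)\subseteq E_\sigma\text{ for every prefix }s\sigma\text{ of }w\}.
\tag{3}
$$

**Lemma 1.** The inclusion $K\subseteq L_r(\mathcal S^a/G)$ holds if and only if

- **(a)** $R_\sigma\subseteq E_\sigma$ for every $\sigma\in\Sigma$.

In that case, it is an equality if and only if

- **(b)** $\Phi^\pi(s)\not\subseteq E_\sigma$ for every exit $(s,\sigma)$.

*Proof:* Since $K$ is closed, (3) shows that the inclusion holds exactly when $\Phi^\pi(s)\subseteq E_\sigma$ for all $s\sigma\in K$. This is (a).

Suppose that the inclusion holds. Both languages are closed and contain $\varepsilon$. Hence they differ exactly when $s\sigma\in L_r(\mathcal S^a/G)$ for some exit $(s,\sigma)$, as one sees by taking a shortest string in the difference. By (1), an exit has this property exactly when $\Phi^\pi(s)\subseteq E_\sigma$. ∎

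Condition (a) suggests enabling each event just where it is required:
$$
\mathcal S_p(t)=\{\sigma\in\Sigma:\ t\in R_\sigma\}.
\tag{4}
$$
When $K=L(H)$, this is the state-estimate-based supervisor of [7]. Indeed, that supervisor enables $\sigma$ at $t$ when $\delta_H(q,\sigma)\in Q_H$ for some $q$ in
$$
SE_H^\pi(t)=\{\delta_H(q_0,s):\ s\in K,\ t\in\Phi^\pi(s)\},
$$
that is, when $t\in\Phi^\pi(s)$ for some $s$ with $s\sigma\in K$.

**Theorem 1** (Wang, Shu, and Lin [7, Theorem 2]). Let the attack languages be nonempty, and let $K\subseteq L(G)$ be nonempty and closed. Some supervisor $\mathcal S$ satisfies $L_r(\mathcal S^a/G)=K$ if and only if $K$ is CA-S-controllable and CA-S-observable. In that case, $L_r(\mathcal S_p^a/G)=K$.

*Proof:*

(IF) Take $\mathcal S=\mathcal S_p$. By (2), (4), and (C2),
$$
E_\sigma=R_\sigma\ \text{ for }\sigma\in\Sigma_c,\qquad E_\sigma=T\ \text{ for }\sigma\in\Sigma_{uc}.
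\tag{5}
$$
Thus (a) holds. By (C1), the event of every exit is controllable, so (b) is the same statement as (O). Lemma 1 gives $L_r(\mathcal S_p^a/G)=K$.

(ONLY IF) By Lemma 1, $\mathcal S$ satisfies (a) and (b). For $\sigma\in\Sigma_c^a$, we have $R_\sigma\subseteq E_\sigma=\emptyset$, which gives (C2). For an exit $(s,\sigma)$, the set $\Phi^\pi(s)$ is not contained in $E_\sigma$. It is therefore not contained in the subset $R_\sigma$, which gives (O). Moreover, $E_\sigma\neq T$, so $\sigma\in\Sigma_c$ by (2), which gives (C1). ∎

**Remark 1.** Nonemptiness of $\Phi^\pi(s)$ was used only to identify (C2) with the second half of Definition 1. If empty attack languages are admitted, the same proof shows that solvability is equivalent to (C1), (C2), and (O).

Definition 1 itself is then no longer a necessary condition. Take $K=L(G)=\{\varepsilon,\alpha,\alpha\beta\}$ and $\Sigma_c^a=\{\beta\}$, and give the $\alpha$-transition an empty attack language. The quantifier in (1) is vacuous after $\alpha$, so the supervisor that enables everything achieves $K$, although $K$ is not CA-S-controllable. In [7], nonemptiness enters when the condition $\sigma\notin\Sigma_c^a$ is moved outside the quantifier over $t\in\Phi^\pi(s)$.

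**Example 1.** Let $L(G)=\{\varepsilon,\alpha,\beta,\alpha\mu,\beta\mu\}$ and $K=L(G)-\{\beta\mu\}$. Let $\Sigma_c=\Sigma_o=\Sigma$, $\Sigma_o^a=\{\alpha,\beta\}$, and $\Sigma_c^a=\emptyset$. Conditions (C1) and (C2) hold, the only exit is $(\beta,\mu)$, and $R_\mu=\Phi^\pi(\alpha)$.

*Case 1:* $\Phi^\pi(\alpha)=\{\alpha\}$ and $\Phi^\pi(\beta)=\{\alpha,\beta\}$. Then (O) holds. The supervisor $\mathcal S_p$ enables $\mu$ only at the observation $\alpha$, and its small language is $K$.

*Case 2:* $\Phi^\pi(\alpha)=\{\alpha,\beta\}$ and $\Phi^\pi(\beta)=\{\beta\}$. Then (O) fails. Every small language that contains $K$ also contains $\beta\mu$.

## V. Infimal CA-S-Controllable and CA-S-Observable Superlanguage

When a required language $K_r$ cannot be achieved exactly, one looks for the least achievable language containing it. For $K_r\subseteq L(G)\cap(\Sigma-\Sigma_c^a)^*$, this language is shown to exist in [7, Theorem 5] by proving that both conditions are preserved under intersection. Lemma 1 gives the language directly, together with its supervisor. Superlanguages in this section are understood to be nonempty, closed, and contained in $L(G)$.

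**Theorem 2.** Let the attack languages be nonempty, and let $K_r\subseteq L(G)\cap(\Sigma-\Sigma_c^a)^*$. Let $K$ consist of $\varepsilon$ and all prefixes of strings in $K_r$, and define $\mathcal S_p$ from $K$ by (4). Then $L_r(\mathcal S_p^a/G)$ is the least CA-S-controllable and CA-S-observable superlanguage of $K_r$.

*Proof:* The language $K$ satisfies (C2), so (5) holds for $\mathcal S_p$. By Lemma 1, $L_r(\mathcal S_p^a/G)$ contains $K$. Being a small language, it is CA-S-controllable and CA-S-observable by Theorem 1.

Any other such superlanguage contains $K$ and, by Theorem 1, equals $L_r(\mathcal S^a/G)$ for some $\mathcal S$. By (a) and (2), each set $E_\sigma$ of $\mathcal S$ contains the corresponding set (5) of $\mathcal S_p$. Hence $L_r(\mathcal S_p^a/G)\subseteq L_r(\mathcal S^a/G)$ by (3). ∎

The restriction on $K_r$ cannot be removed. If an event of $\Sigma_c^a$ occurs in $K_r$, then no superlanguage satisfies Definition 1.

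## VI. Conclusion

For nonempty attack languages, the existence theorem of [7] follows from comparing the observations at which an event is required with those at which it is guaranteed. (1) A solution must guarantee each event wherever it is required and must fail to guarantee every exit, which yields necessity. (2) Under the two conditions, $\mathcal S_p$ guarantees each controllable event exactly where it is required, which yields sufficiency. (3) For a required language free of attackable controllable events, the same supervisor achieves the infimal CA-S-controllable and CA-S-observable superlanguage.

## References

[1] P. J. Ramadge and W. M. Wonham, "Supervisory control of a class of discrete event processes," *SIAM J. Control Optim.*, vol. 25, pp. 206–230, 1987.

[2] F. Lin and W. M. Wonham, "On observability of discrete-event systems," *Information Sciences*, vol. 44, pp. 173–198, 1988.

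[3] R. Cieslak, C. Desclaux, A. S. Fawaz, and P. Varaiya, "Supervisory control of discrete-event processes with partial observations," *IEEE Trans. Automat. Control*, vol. 33, pp. 249–260, 1988.

[4] R. Su, "Supervisor synthesis to thwart cyber attack with bounded sensor reading alterations," *Automatica*, vol. 94, pp. 35–44, 2018.

[5] M. Wakaiki, P. Tabuada, and J. P. Hespanha, "Supervisory control of discrete-event systems under attacks," *Dynamic Games and Applications*, vol. 9, pp. 965–983, 2019.

[6] S. Zheng, S. Shu, and F. Lin, "Modeling and control of discrete event systems under joint sensor-actuator cyber attacks," arXiv:2209.13318, 2022.

[7] X. Wang, S. Shu, and F. Lin, "Supervisory control of discrete event systems for small language under cyber attacks," arXiv:2508.02083, 2025.

[8] F. Lin, C. Wang, J. Chen, and X. Yin, "Deterministic and nonblocking supervisory control of discrete event systems under cyber attacks," arXiv:2605.25807, 2026.

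[9] S. Zheng, S. Shu, and F. Lin, "CA-observability of discrete event systems under cyber attacks," arXiv:2610.08263, 2026.

[10] C. G. Cassandras and S. Lafortune, *Introduction to Discrete Event Systems*, 2nd ed. Springer, 2008.

[11] K. Rudie and W. M. Wonham, "The infimal prefix-closed and observable superlanguage of a given language," *Systems & Control Letters*, vol. 15, pp. 361–371, 1990.
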